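\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\def\R{{\mathbb R}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\Bin{\mathrm{Bin}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Identifiability from overlapping samples]{Order statistics from overlapping samples:\\ when does a regression determine the parent distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y$ and $Z$ be order statistics from two overlapping iid samples. L\'opez-Bl\'azquez, Su and Weso\l owski asked whether the regression of $Y$ on $Z$, of an arbitrary shape, determines the parent distribution. We consider continuous parents with a given interval support and integrable $Y$. When $Z$ is neither the minimum nor the maximum of its sample, we answer the question for all sample sizes, overlaps and ranks: every parent is determined if and only if $Y$ and $Z$ are almost surely ordered and not almost surely equal. Sufficiency holds also for extreme $Z$. Necessity is proved by a fixed point construction of heavy-tailed pairs of parents.

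We also show that no parent with support $\R$ and finite mean, in particular no normal law, is determined by the regression of the sample mean on a non-extreme order statistic. In contrast, the regression of one moving maximum on an overlapping one always determines the parent, although the two maxima are not ordered.

\bigskip
\noindent MSC 2020 \textit{Subject Classifications}: Primary: 62E10; secondary: 62G30, 60E05
\end{abstract}
\maketitle

\section{Introduction}

Characterizations of distributions by regression of one order statistic (os) on another go back to Ferguson (1967). For a single sample the linear case was settled by Dembi\'nska and Weso\l owski (1998). Bieniek and Maci\c{a}g (2018) reduced the non-linear case to a uniqueness problem for differential equations. L\'opez-Bl\'azquez, Su and Weso\l owski (2019) (LSW in the sequel) found the joint law of two os's from arbitrarily overlapping samples and posed the identifiability problem in that generality. Their problem is the subject of this paper.

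Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) with a continuous cumulative distribution function (cdf) $F$. Let $Y=X_{i:m}$ be the $i$th os of $X_1,\ldots,X_m$, and let $Z=X_{j:n}^{(r)}$ be the $j$th os of $X_{r+1},\ldots,X_{r+n}$, where $0\le r<m\le n+r$. Thus $r$ observations belong to the first sample only,
$$s=m-r\ge1$$
are common, and
$$t=n+r-m\ge 0$$
belong to the second sample only. We do not assume $m\le n$, so both directions of regression are covered.

For $-\infty\le a<b\le\infty$ let $\mathcal F(a,b)$ be the class of continuous cdf's which increase strictly from $0$ to $1$ on $(a,b)$ and satisfy $\E|Y|<\infty$. For such $F$ the regression
$$h_F(x)=\E(Y|Z=x),\qquad x\in(a,b),$$
has a unique continuous version, which we always use. We call $\E(Y|Z)$ \emph{identifying} if $F\mapsto h_F$ is one-to-one on every class $\mathcal F(a,b)$. The interval $(a,b)$ is the domain of $h_F$, so it is a part of the data.

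Counting observations shows that $Y\le Z$ a.s.\ if and only if $j\ge i+t$, and $Y\ge Z$ a.s.\ if and only if $j\le i-r$. In these cases we call the pair $(Y,Z)$ \emph{ordered}. Both inequalities hold only in the trivial case $r=t=0$, $i=j$. The pair is \emph{unordered} when
\begin{equation}\label{unord}
i-r<j<i+t.
\end{equation}

For two different samples, identifiability has been established in a few schemes. Ahsanullah and Nevzorov (2000) treated $r=0$, $i=j$. LSW treated $r=1$, $m=n=2$ (up to a shift if the support is $\R$) and four schemes with $t=0$: two minima, two maxima, $i=j$ with $r=1$, and $n=1$. Other results concern linear regression. Do\l egowski and Weso\l owski (2015) solved the linear problem for ordered pairs with $r=0$. For $\E(X_1|X_{j:n})$ see Nagaraja and Nevzorov (1997), Weso\l owski and Gupta (2001) and Balakrishnan and Akhundov (2003). For $\E(X_{j-1:n-2}|X_{j:n})$ see Akhundov, Balakrishnan and Nevzorov (2004) and Th.~3.4 of LSW. In these two unordered schemes certain linear regressions are shared by whole scale families, so they are known not to be identifying.

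Our main result (Th.~\ref{main}) is the following criterion.
\begin{quote}
\emph{For $1<j<n$, the regression $\E(Y|Z)$ is identifying if and only if the pair $(Y,Z)$ is ordered and $\P(Y\ne Z)>0$.}
\end{quote}

Section \ref{rep} gives a representation of $h_F$. In Subsection \ref{ord} we prove sufficiency, for every $j$. The proof combines a maximum principle for $\log(F/G)$ with two classical devices for positive kernels: Doeblin's minorization and contraction in the spirit of Birkhoff (1957). In Subsection \ref{un} we prove necessity by means of Schauder's fixed point theorem, with the construction of the tails deferred to the Appendix. Subsection \ref{cons} lists consequences for nested samples, moving samples and $L$-statistics. Subsection \ref{mean} shows that for the sample mean identifiability fails also at light-tailed parents. Subsection \ref{maxima} shows that the assumption $1<j<n$ cannot be removed from the criterion.

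\section{Regression function of overlapping os's}\label{rep}

We write $\bar u=1-u$. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Changing the signs of all observations replaces $i,j$ by $i^*=m-i+1$, $j^*=n-j+1$. A star marks objects which belong to this reflected scheme.

Let $S$ be the number of common observations which are smaller than $Z$. Ranks and os's of a sample are independent, so $S$ is independent of $Z$. It takes exactly the values from $\max\{0,j-1-t\}$ to $\min\{s,j-1\}$. Put
$$\Psi(z,v)=\P\big(\Bin(S,z)+\Bin(r,v)\ge i\big),\qquad L(u,v)=\Psi(v/u,v),\quad 0<v\le u\le 1,$$
where the two binomial variables are independent given $S$. The polynomial $\Psi$ is non-decreasing in each argument, since
\begin{equation}\label{der}
\begin{aligned}
\Psi_z&=\E\big[S\,\P\big(\Bin(S-1,z)+\Bin(r,v)=i-1\,\big|\,S\big)\big],\\
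\Psi_v&=r\,\P\big(\Bin(S,z)+\Bin(r-1,v)=i-1\big).
\end{aligned}
\end{equation}

\begin{lemma}
For $F\in\mathcal F(a,b)$ and $x\in(a,b)$,
\begin{equation}\label{h}
h_F(x)=x-\int_a^xL(F(x),F(y))\,dy+\int_x^bL^*(\bar F(x),\bar F(y))\,dy.
\end{equation}
\end{lemma}
\begin{proof}
Given $Z=x$ and $S$, the $S$ common observations below $x$ are iid with cdf $F(\cdot)/F(x)$. The other common observations are at least $x$, and $X_1,\ldots,X_r$ are independent of all of them. Hence $\P(Y\le y|Z=x)=L(F(x),F(y))$ for $y<x$. Reflection gives $\P(Y>y|Z=x)$ for $y>x$. Integrating these two tails gives \eqref{h}.
\end{proof}

Since $\P(Y\le y)\asymp F^i(y)$ and $\P(Y>y)\asymp\bar F^{i^*}(y)$, the condition $\E|Y|<\infty$ is equivalent to $\int_a^bF^i\bar F^{i^*}dy<\infty$. The size of $L$ is governed by the number
$$k=\min\{i,s,j-1\}.$$

\begin{lemma}\label{est}
Suppose that $k\ge1$ and $i-k\le r$. There is $c_0>0$ such that, for $0<v\le u\le1$ and $z=v/u$,
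\begin{enumerate}
\item[(i)] $L(u,v)\asymp v^iu^{-k}$ and $L(u,v)=v^iu^{-k}(c_0+O(z+u))$;
\item[(ii)] $c\,\bar z^{\,m}v^iu^{-k}\le z\Psi_z(z,v)\le Cv^iu^{-k}$ and $v\Psi_v(z,v)\le Cv^iu^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By inclusion--exclusion, each monomial $z^\mu v^\nu$ of $\Psi$ has $\mu+\nu\ge i$ and $\mu\le\min\{s,j-1\}$. Consequently $\nu\ge i-k$, and $z^\mu v^\nu=z^{\mu+\nu}u^\nu$ is divisible by $z^iu^{i-k}=v^iu^{-k}$. The quotient is constant only for $z^kv^{i-k}$, whose coefficient is $c_0=\binom r{i-k}\E\binom Sk>0$. This proves the expansion and all upper bounds.

For the lower bound in (i), prescribe $k$ successes in the first binomial variable and $i-k$ in the second. For the lower bound in (ii), prescribe in \eqref{der} exactly $k-1$ and exactly $i-k$ successes. There are at most $m$ failures, each of probability at least $\bar z$.
\end{proof}

\section{Identifiability through the regression function}

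\subsection{Ordered os's}\label{ord}

\begin{theorem}\label{pos}
If the pair $(Y,Z)$ is ordered and $\P(Y\neq Z)>0$, then $\E(Y|Z)$ is identifying.
\end{theorem}

\begin{proof}
By reflection we may assume $j\ge i+t$. Then $L^*=0$, and $F,G\in\mathcal F(a,b)$ have the same regression if and only if
\begin{equation}\label{eq}
\int_a^xL(F(x),F(y))\,dy=\int_a^xL(G(x),G(y))\,dy,\qquad x\in(a,b).
\end{equation}
If $j=1$, then $i=1$, $t=0$, $r\ge1$ and $L(u,v)=1-\bar v^{\,r}$. Differentiation of \eqref{eq} gives $F=G$.

Let $j\ge2$. As $i\le j-t\le s$, we have $k=i$, except when $t=0$ and $i=j$. In that case $k=i-1$ and $r\ge1$. Thus Lem.~\ref{est} applies. Put
$$\alpha=\log(F/G),\qquad N_F(x)=\int_a^xF^i(y)\,dy,\qquad N_G(x)=\int_a^xG^i(y)\,dy.$$
The function $\alpha$ is continuous and $\alpha(b^-)=0$. In this proof constants may depend on $F$ and $G$.

\medskip\noindent\textbf{Step 1: $\alpha$ is bounded.}
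By \eqref{eq} and Lem.~\ref{est}(i), $N_F/N_G\asymp e^{k\alpha}$. Suppose $\alpha(x_0)>1$, and let $x$ be the first point after $x_0$ with $\alpha(x)=1$. For $y\in[x_0,x]$ we have $F(y)/F(x)\ge G(y)/G(x)$ and $F(y)\ge G(y)$. On $[x_0,x]$ the left integrand in \eqref{eq} therefore dominates the right one, so the opposite inequality holds for the integrals over $(a,x_0)$. By Lem.~\ref{est}(i),
$$N_F(x_0)F^{-k}(x)\le CN_G(x_0)G^{-k}(x).$$
Hence $N_F(x_0)/N_G(x_0)\le Ce^k$, which bounds $\alpha(x_0)$ from above. Exchanging $F$ and $G$ gives a lower bound.

\medskip\noindent\textbf{Step 2: a linear equation.}
For $\theta\in[0,1]$ let $F_\theta=F^\theta G^{1-\theta}$. For $y<x$ put
$$K_1(x,y)=\int_0^1z\Psi_z\,d\theta,\qquad K_2(x,y)=\int_0^1v\Psi_v\,d\theta,\qquad K=K_1+K_2,$$
where the integrands are evaluated at $z=F_\theta(y)/F_\theta(x)$, $v=F_\theta(y)$. Along this path
$$\tfrac{d}{d\theta}\Psi=z\Psi_z\,(\alpha(y)-\alpha(x))+v\Psi_v\,\alpha(y).$$
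Therefore \eqref{eq} becomes
\begin{equation}\label{lin}
\gamma(x)\alpha(x)=\int_a^xK(x,y)\alpha(y)\,dy,\qquad\text{where}\quad\gamma(x)=\int_a^xK_1(x,y)\,dy.
\end{equation}
By Step 1, $F_\theta\asymp F$. Lem.~\ref{est}(ii) then gives $0<K_1\le K\le CF^i(y)F^{-k}(x)\le C$. In particular, $\gamma$ is positive and continuous.

\medskip\noindent\textbf{Step 3: $\alpha\ge0$ near $a$, or $\alpha\le0$ near $a$.}
We work on $(a,x_1]$, where $F(x_1),G(x_1)\le1/2$.

\smallskip\noindent\emph{Case 1: $j>i+t$.}
Let $d=j-i-t-1\ge0$. The least value of $S$ is $i+d$. So for $v=zu$ and $u\le1/2$, formula \eqref{der} gives
\begin{equation}\label{deg}
z\Psi_z\asymp z^i\bar z^{\,d},\qquad v\Psi_v\le Cuz^i\bar z^{\,d+1}.
\end{equation}
Put
$$\Delta(x,y)=\min\Big\{1,\ \log\frac{F(x)G(x)}{F(y)G(y)}\Big\}.$$
On the path of Step 2 we have $\bar z\le\Delta$ for all $\theta$, and $\bar z\ge c\Delta$ for $\theta\in[1/4,3/4]$. Hence, for some constant $M$,
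\begin{gather*}
K_1(x,y)\asymp F^i(y)F^{-i}(x)\Delta^d(x,y),\\
K_2/K_1\le CF(x)\Delta(x,y)\le M\big(F(x)+G(x)-F(y)-G(y)\big).
\end{gather*}
Let $\omega=e^{M(F+G)}$ and $\beta=\alpha/\omega$. Then $K(x,y)\omega(y)\le K_1(x,y)\omega(x)$, and \eqref{lin} takes the form
\begin{equation}\label{sub}
\beta(x)=\int_a^xp(x,y)\beta(y)\,dy,\qquad\int_a^xp(x,y)\,dy\le1.
\end{equation}
Here $p(x,y)\asymp g(x)F^i(y)\Delta^d(x,y)$ for some positive function $g$.

The factor $\Delta^d$ may be very small, so we look for a minorization only at selected levels. For large $l$ define $y_l$ by $N_F(y_l)=2^{-l}$, and let $\Delta_l=\Delta(y_l,y_{l+1})\in(0,1]$. Fix $q>1$ with $q^d<2$. The positive sequence $\Delta_lq^{-l}$ tends to zero. Hence infinitely many $l$, which we call good, satisfy $\Delta_{l+\nu}\le q^\nu\Delta_l$ for all $\nu\ge0$.

Let $l$ be good, $x\in[y_l,x_1]$ and $y\in[y_{l+\nu+1},y_{l+\nu}]$. Since $\Delta_l\le\Delta(x,y_{l+1})$,
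$$\Delta(x,y)\le\Delta(x,y_{l+1})+\Delta_{l+1}+\cdots+\Delta_{l+\nu}\le Cq^\nu\Delta(x,y_{l+1}).$$
Summation over $\nu$ gives
$$p_l(x):=\int_a^{y_l}p(x,y)\,dy\le Cg(x)\,2^{-l}\Delta^d(x,y_{l+1}).$$
On the other hand, $p(x,y)\ge cg(x)F^i(y)\Delta^d(x,y_{l+1})$ for $y<y_{l+1}$. Thus, with the probability density $w_l=2^{l+1}F^i\,I_{(a,y_{l+1})}$,
\begin{equation}\label{doe}
p(x,y)\ge c_1p_l(x)w_l(y),\qquad y<y_l\le x\le x_1,
\end{equation}
where $c_1\in(0,1)$ does not depend on the good index $l$.

Replacing $\beta$ by $-\beta$ if necessary, assume that $\int\beta w_l\le0$ for infinitely many good $l$. Suppose that $B=\sup_{(a,x_1]}\beta>0$. For such an $l$, large enough, $\beta$ has a positive maximum over $[y_l,x_1]$, attained at some $x$. By \eqref{sub} and \eqref{doe},
$$\beta(x)\le(1-c_1)p_l(x)B+(1-p_l(x))\beta(x).$$
So $\beta\le(1-c_1)B$ on $[y_l,x_1]$. Letting $l\to\infty$ gives $B\le(1-c_1)B$, a contradiction. Hence $\beta\le0$ on $(a,x_1]$.

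\smallskip\noindent\emph{Case 2: $j=i+t$.}
We claim that, for $x_1$ close enough to $a$, there are positive functions $p,g,w$ and constants $M$ and $R\ge1$ with $M(1-R^{-2})<1$ such that, for $y<x\le x_1$,
\begin{equation}\label{bir}
\alpha(x)=\int_a^xp(x,y)\alpha(y)\,dy,\quad\int_a^xp(x,y)\,dy\le M,\quad 1\le\frac{p(x,y)}{g(x)w(y)}\le R.
\end{equation}

If $t\ge1$, then $\P(S=i)>0$. For $v=zu$ and $u\le1/2$, formula \eqref{der} gives $z\Psi_z\asymp z^i$ and $v\Psi_v\le Cuz^i$. So \eqref{bir} holds with $p=K/\gamma$, $w=F^i$, a fixed $R$, and $M=1+CF(x_1)$. This $M$ tends to $1$ as $x_1\to a$.

If $t=0$, then $S=k=i-1$. The description of the monomials of $\Psi$ shows that $L(u,v)=v^iu^{-k}\Gamma(u,v)$, where $\Gamma$ is a polynomial and $\Gamma(0,0)=r$. Use this formula to define $L$ for all $u,v>0$. As $(u,v)\to(0,0)$,
$$L_v=ir\,v^{i-1}u^{-k}(1+o(1)),\qquad L_u=-kr\,v^iu^{-k-1}(1+o(1)).$$
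Subtracting $\int_a^xL(F(x),G(y))\,dy$ from both sides of \eqref{eq}, we obtain
$$(e^{k\alpha(x)}-1)N_G(x)=\int_a^x(1+o(1))(e^{i\alpha(y)}-1)G^i(y)\,dy,$$
where $o(1)\to0$ uniformly in $y$ as $x\to a$. The ratios $(e^{k\alpha}-1)/\alpha$ and $(e^{i\alpha}-1)/\alpha$, extended by continuity, are $\asymp1$. So \eqref{bir} holds with $w=G^i(e^{i\alpha}-1)/\alpha$, a fixed $M$, and $R\to1$ as $x_1\to a$. The claim is proved.

If $\alpha$ has no zero in $(a,x_1]$, we are done. Otherwise let $\alpha(x_2)=0$ with $x_2\le x_1$, and put $W^\pm(x)=\int_a^xw\alpha^\pm$. By \eqref{bir}, $\alpha\ge g\,(W^+-RW^-)$. If $W^+>RW^-$ at some $x\le x_2$, then $\alpha(x)>0$ and the strict inequality persists up to the next zero of $\alpha$. At that zero it forces $\alpha>0$, which is impossible.

Thus $W^+\le RW^-$ on $(a,x_2]$, and so $\int p\alpha^-\ge R^{-2}\int p\alpha^+$ there. Now \eqref{bir} gives
$$\sup_{(a,x_2]}\alpha^+\le M(1-R^{-2})\sup_{(a,x_2]}\alpha^+.$$
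Hence $\alpha\le0$ on $(a,x_2]$.

\medskip\noindent\textbf{Step 4: $\alpha=0$.}
Exchanging $F$ and $G$ if necessary, assume $\alpha\ge0$ on some interval $(a,x_1]$. For $x\geq x_1$, \eqref{lin} gives $\gamma(x)\alpha^-(x)\le C\int_{x_1}^x\alpha^-$. By Gronwall's inequality, $\alpha\ge0$ on $(a,b)$.

Suppose $\alpha(x_0)>0$. Then $\alpha>0$ on $[x_0,b)$, again by \eqref{lin}. Fix $x_2\in(x_0,b)$. By Lem.~\ref{est}(ii), $K(x,y)\asymp F^i(y)$ uniformly for $y\le x_0$ and $x\ge x_2$. Hence there is $\eps>0$ such that $\alpha>\eps$ on $[x_0,x_2]$ and
$$\int_a^{x_0}K(x,y)\alpha(y)\,dy>\eps\int_a^{x_0}K(x,y)\,dy,\qquad x\ge x_2.$$
Since $\alpha(b^-)=0$, there is a first $x>x_2$ with $\alpha(x)=\eps$. At this point the right side of \eqref{lin} exceeds $\eps\int_a^xK\,dy\ge\eps\gamma(x)$, which is the left side. This contradiction shows that $F=G$.
\end{proof}

\subsection{Unordered os's -- the case of $1<j<n$}\label{un}

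\begin{theorem}\label{neg}
Assume \eqref{unord} and $1<j<n$. Then there are two different cdf's $F,G\in\mathcal F(-\infty,\infty)$, with continuous positive densities, such that $h_F=h_G$.

Moreover, let $\delta_0\in(0,1/2)$ and let $F_0$ be any distribution on an open interval with a continuous positive density there. Then $F$ can be chosen so that the quantile functions of $F$ and $F_0$ agree on $[\delta_0,1-\delta_0]$.
\end{theorem}

Under these assumptions Lem.~\ref{est} applies to both $L$ and $L^*$. In this subsection and in the Appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $i,m,j,n,r$.

Let $Q_F$ be the quantile function of $F$ and let $H_F=h_F\circ Q_F$. By \eqref{h},
\begin{equation}\label{H}
H_F(u)=Q_F(u)-\int_0^uL(u,v)\,dQ_F(v)+\int_u^1L^*(\bar u,\bar v)\,dQ_F(v).
\end{equation}
Introduce the polynomial
$$\pi(u)=1-L(u,u)-L^*(\bar u,\bar u)=\P(Y=Z\,|\,F(Z)=u).$$
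Let $\kappa(u,v)=-\partial_uL(u,v)$ for $v<u$, and $\kappa(u,v)=\partial_u[L^*(\bar u,\bar v)]$ for $v>u$. Fubini's theorem, applied to the increments of \eqref{H}, gives
\begin{equation}\label{dH}
dH_F(u)=\pi(u)\,dQ_F(u)+\Big(\int_0^1\kappa(u,v)\,dQ_F(v)\Big)du.
\end{equation}
By Lem.~\ref{est}(ii),
\begin{equation}\label{kap}
c(1-v/u)^mv^iu^{-k-1}\le\kappa(u,v)\le Cv^iu^{-k-1},\qquad v<u,
\end{equation}
and the reflected bounds hold for $v>u$.

For $u\le1/2$ put $\Lambda(u,v)=\int_u^{1/2}\kappa(u',v)\,du'$. For $v\le u$ this equals $L(u,v)-L(1/2,v)$. The bounds on $\kappa$ and Lem.~\ref{est}(i) give
\begin{gather}
0\le\Lambda(u,v)\le C(v+v^{i-k})\,\bar v^{\,i^*},\qquad u\le\tfrac12,\quad 0<v<1,\label{La1}\\
\Lambda(u,v)\asymp v^iu^{-k},\quad\Lambda(u,v)=v^iu^{-k}\big(c_0+O(u+v/u)\big),\qquad v\le u\le\tfrac18.\label{La2}
\end{gather}

We look for $G$ in the form $\phi\circ F$, where $\phi$ is an increasing homeomorphism of $[0,1]$ with inverse $\psi$. One part of the measure $dQ_F$ will be prescribed in the probability scale of $F$, and the other part in that of $G$. Namely, for continuous $p,\rho\ge0$ on $(0,1)$ let
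$$\mu_1(du)=p(u)\,du+\rho(\phi(u))\,d\phi(u),$$
and let $\mu_2$ be the image of $\mu_1$ under $\phi$. Define
\begin{equation}\label{xi}
\begin{aligned}
\xi_1(u)&=\int\kappa(u,v)\,\mu_1(dv)+\big(\pi(u)-\pi(\phi(u))\big)p(u),\\
\xi_2(w)&=\int\kappa(w,v)\,\mu_2(dv)+\big(\pi(w)-\pi(\psi(w))\big)\rho(w),
\end{aligned}
\end{equation}
and $\Xi_\nu(u)=\int_u^{1/2}\xi_\nu$ for $\nu=1,2$. For fixed $\phi$ all these objects are linear in $(p,\rho)$.

By an \emph{upper constraint} at $(u,w)$ we mean the condition $\phi(u)\le w$, and by a \emph{lower constraint} the condition $\phi(u)\ge w$. The next lemma supplies the left tails of $F$ and $G$.

\begin{lemma}\label{tail}
Let $D>0$. For every sufficiently small $\delta\in(0,1/8]$ there are continuous $p,\rho\ge0$ on $(0,1)$, vanishing on $[\delta,1)$, and a family of constraints at points of $(0,\delta]^2$, with the following properties.
\begin{enumerate}
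\item[(i)] $\int v^i(p(v)+\rho(v))\,dv\le1$ and $\int p(v)\,dv=\infty$.
\item[(ii)] Some homeomorphism satisfies the constraints, and they imply $\phi(\delta)<\delta$. Constraints of both kinds occur arbitrarily close to $(0,0)$.
\end{enumerate}
For every $\phi$ satisfying the constraints:
\begin{enumerate}
\item[(iii)] $\phi(v)\le v$ if $p(v)>0$, and $\psi(w)\le w$ if $\rho(w)>0$.
\item[(iv)] $\xi_1,\xi_2\ge0$, and on $[1/2,1)$ they have a positive lower bound independent of $\phi$.
\item[(v)] $\Xi_1(0^+)=\Xi_2(0^+)=\infty$. Moreover, $\Xi_1(u)-\Xi_2(w)\ge D$ for each upper constraint at $(u,w)$, and $\Xi_1(u)-\Xi_2(w)\le-D$ for each lower one.
\end{enumerate}
\end{lemma}

The proof of Lem.~\ref{tail} is in the Appendix.

\begin{proof}[Proof of Th.~\ref{neg}]
The number $D$ will be specified in \eqref{D}. For a small $\delta<\delta_0$, take a pair $(p_-,\rho_-)$ and constraints near $0$ from Lem.~\ref{tail}. Apply the same lemma to the reflected scheme and the homeomorphism $1-\phi(1-u)$. After reflecting back, this gives a pair $(p_+,\rho_+)$ and constraints near $1$. Let $\mathcal A$ be the set of increasing homeomorphisms which satisfy both families of constraints. It is non-empty and convex, and it does not contain the identity.

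Let $\sigma\in(0,1]$ be a common lower bound in (iv) for the two tails. Let $p_0$ be a continuous function on $[0,1]$, with $0<p_0\le\sigma/2$, which is proportional to $Q_{F_0}'$ on $[\delta,1-\delta]$. From now on $\mu_\nu$ and $\xi_\nu$ refer to
$$p=p_-+p_0+p_+,\qquad\rho=\rho_-+\rho_+.$$
For $\phi\in\mathcal A$ define $F$ and $G$ by
$$Q_F(u)=\int_{1/2}^ud\mu_1,\qquad Q_G=Q_F\circ\psi,$$
so that $dQ_G=\mu_2$. By (i) and (iii),
\begin{equation}\label{mom}
\int v^i\bar v^{\,i^*}\mu_\nu(dv)\le3,\qquad\nu=1,2,
\end{equation}
and $F,G\in\mathcal F(-\infty,\infty)$. Put
\begin{gather*}
W(u)=\int_{1/2}^u\big[\pi(\phi(v))p(v)\,dv+\pi(v)\rho(\phi(v))\,d\phi(v)\big],\\
\Phi_1=H_F-W,\qquad\Phi_2=H_G-W\circ\psi.
\end{gather*}
Then $h_F=h_G$ if and only if $\Phi_1=\Phi_2\circ\phi$. By \eqref{dH} and \eqref{xi}, $\Phi_\nu'=\xi_\nu$.

The functions $\xi_\nu$ are continuous, because the measures $\mu_\nu$ have no atoms. By \eqref{kap} and \eqref{mom}, they are bounded on compact subsets of $(0,1)$, uniformly in $\phi\in\mathcal A$. At each point both tails contribute non-negative amounts to $\xi_\nu$, and one of them contributes at least $\sigma$. The contribution of $p_0$ is at least $-\sigma/2$. Thus $\xi_\nu\ge\sigma/2$.

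By (iii), the tail parts of $\mu_1$ are carried by points $v$ such that $v$ and $\phi(v)$ are both at most $\delta$, or both at least $1-\delta$. So the interval between $1/2$ and $\psi(1/2)$ has $\mu_1$-measure at most $1$. Together with \eqref{H} and \eqref{mom}, this gives $|\Phi_\nu(1/2)|\le C$. By \eqref{La1} and \eqref{mom}, $p_0$ and the right tail contribute $O(1)$ to $\int_u^{1/2}\xi_\nu$ for $u\le1/2$. Writing $\Xi_\nu^-$ for the functions which correspond to $(p_-,\rho_-)$, we get
\begin{equation}\label{D}
|\Phi_\nu+\Xi_\nu^-|\le D/2\quad\text{on }(0,1/2],
\end{equation}
and the reflected bound on $[1/2,1)$. The constant here depends only on $i,m,j,n,r$, so we may use it as $D$ in Lem.~\ref{tail}.

By (v) and \eqref{D}, each $\Phi_\nu$ is an increasing $C^1$ diffeomorphism of $(0,1)$ onto $\R$. Define
$$\mathcal T\phi=\Phi_2^{-1}\circ\Phi_1.$$
For an upper constraint at $(u,w)$ near $0$,
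$$\Phi_1(u)\le-\Xi_1^-(u)+D/2\le-\Xi_2^-(w)-D/2\le\Phi_2(w),$$
that is, $\mathcal T\phi(u)\le w$. The other constraints are checked in the same way. Hence $\mathcal T(\mathcal A)\subset\mathcal A$.

By (ii), the family $\mathcal A$ is equicontinuous at $0$ and $1$. Also by (ii), its members map a given compact subset of $(0,1)$ into a common compact subset of $(0,1)$. Therefore the derivatives $(\mathcal T\phi)'=\xi_1/(\xi_2\circ\mathcal T\phi)$ are locally bounded away from $0$ and $\infty$, uniformly in $\phi$. It follows that the closed convex hull $\mathcal K$ of $\mathcal T(\mathcal A)$ in $C[0,1]$ is compact and contained in $\mathcal A$. In particular, $\mathcal T(\mathcal K)\subset\mathcal K$.

The map $\mathcal T$ is continuous. Indeed, if $\phi_l\to\phi$ uniformly in $\mathcal A$, then $\psi_l\to\psi$. Write all integrals in $\Phi_1,\Phi_2$ as integrals against the fixed measures $p(v)\,dv$ and $\rho(w)\,dw$. Properties (i), (iii) and Lem.~\ref{est}(i) allow dominated convergence, so the corresponding functions $\Phi_\nu$ converge pointwise. By monotonicity, $\mathcal T\phi_l\to\mathcal T\phi$ pointwise, and hence uniformly.

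By Schauder's theorem, a continuous map of a non-empty compact convex subset of a Banach space into itself has a fixed point. So $\mathcal T\phi=\phi$ for some $\phi\in\mathcal K$, and then $h_F=h_G$. Since $\phi$ is not the identity, $F\ne G$. Since $\phi$ is a $C^1$ diffeomorphism of $(0,1)$ and $p>0$, both cdf's have continuous positive densities. Finally, $Q_F'=p_0$ on $[\delta,1-\delta]$. A common increasing affine transformation of $F$ and $G$ now gives the last assertion.
\end{proof}

\subsection{The criterion and its special cases}\label{cons}

Th.~\ref{pos} and Th.~\ref{neg}, together with the trivial case $Y=Z$, give the main result.

\begin{theorem}\label{main}
Let $1<j<n$. The regression $\E(X_{i:m}|X^{(r)}_{j:n})$ is identifying if and only if exactly one of the inequalities
$$j\le i-r,\qquad j\ge i+n+r-m$$
holds. This condition is sufficient also for $j=1$ and $j=n$.
\end{theorem}

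In three schemes of special interest the criterion reads as follows.

(i) \textbf{Os from the original sample given os from the extended sample.} For $m<n$ and all $i,j$, the regression $\E(X_{i:m}|X_{j:n})$ is identifying if and only if $j\le i$ or $j\ge n-m+i$. No restriction on $j$ is needed, because for $r=0$ condition \eqref{unord} implies $1<j<n$.

(ii) \textbf{Os from the extended sample given os from the original sample.} For $1<j<n<m$, the regression $\E(X_{i:m}|X_{j:n})$ is identifying if and only if $i\le j$ or $i\ge m-n+j$. For example, $\E(X_{2:5}|X_{2:3})$ and $\E(X_{4:5}|X_{2:3})$ are identifying, while $\E(X_{3:5}|X_{2:3})$ is not.

(iii) \textbf{Moving os's.} For $1\le r<n$ and $1<j<n$, the regression $\E(X_{i:n}|X_{j:n}^{(r)})$ is identifying if and only if $|i-j|\ge r$. In particular, for odd $n\geq3$ the regression of one moving median on another is never identifying.

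\smallskip
LSW close their paper by pointing to regressions of $L$-statistics. For non-negative weights the same proofs decide identifiability.

\begin{corollary}
Let $a_1,\ldots,a_n\ge0$ sum to one. Consider continuous parents with a given interval support for which all os's with positive weights are integrable. Then $\E(\sum_la_lX_{l:n}|X_{j:n})$ is identifying if and only if exactly one of the sums $\sum_{l<j}a_l$ and $\sum_{l>j}a_l$ is positive.
\end{corollary}
\begin{proof}
Formula \eqref{h} holds with $\Psi(z,v)=\sum_{l<j}a_l\P(\Bin(j-1,z)\ge l)$ and its reflected version, and $\pi\equiv a_j$. Suppose that $\Psi\ne0$, and let $i\le i'$ be the least and the greatest $l<j$ with $a_l>0$. Then the estimates of Lem.~\ref{est} hold with $k=i$ and $m=n$, and \eqref{deg} holds with $d=j-1-i'$. The same is true after reflection.

If exactly one sum is positive, the proof of Th.~\ref{pos} applies, with Case 1 in Step 3. If both are positive, the proof of Th.~\ref{neg} applies, with case (A) of the Appendix at both ends. If neither is positive, the regression equals $x$ for every parent.
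\end{proof}

\subsection{Sample mean given an os}\label{mean}

The parents in Th.~\ref{neg} have very heavy tails. For $\E(X_1|X_{j:n})=\E(\frac1n\sum_lX_l|X_{j:n})$ the failure of identifiability is much more widespread. The scale families found in the linear case by Weso\l owski and Gupta (2001) have the following non-linear counterpart.

\begin{theorem}\label{sm}
Let $1<j<n$, and let $F$ be a continuous, strictly increasing cdf on $\R$ with finite mean. Then there is a continuum of cdf's with these properties which have the same regression $\E(X_1|X_{j:n}=x)$, $x\in\R$, as $F$.
\end{theorem}
\begin{proof}
Let $\lambda=\frac{j-1}{n-1}\in(0,1)$, $I(x)=\int_{-\infty}^xF$ and $J(x)=\int_x^\infty\bar F$. By \eqref{h},
$$h_F(x)=x+\tfrac{n-1}n\big(\bar\lambda J/\bar F-\lambda I/F\big)(x).$$
For $D>-\min\{I(x),J(x)\}$ the equation
\begin{equation}\label{G}
\frac{\bar\lambda(J+D)}{\bar G}-\frac{\lambda(I+D)}{G}=\frac{\bar\lambda J}{\bar F}-\frac{\lambda I}F
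\end{equation}
has a unique root $G=\mathcal G(x,D)\in(0,1)$, which is a smooth function of $I,J,F,D$. The differential equation $D'=\mathcal G(x,D)-F(x)$ has a bounded continuous right side which is locally Lipschitz in $D$, and $D\equiv0$ solves it. So every initial value $D(0)>0$ gives a positive solution on $\R$.

Put $G(x)=\mathcal G(x,D(x))$. Then $(I+D)'=G$ and $(J+D)'=-\bar G$. When we take differentials in \eqref{G}, the $dx$ terms cancel, and we get
$$\Big(\frac{\bar\lambda(J+D)}{\bar G^2}+\frac{\lambda(I+D)}{G^2}\Big)dG=\Big(\frac{\bar\lambda J}{\bar F^2}+\frac{\lambda I}{F^2}\Big)dF.$$
Thus $G$ is continuous and strictly increasing.

We show that $D(-\infty)=0$. With $e_-=I/F$ and $e_+=J/\bar F$, equation \eqref{G} is equivalent to
\begin{equation}\label{GD}
(\lambda-G)D=(G-F)\big(\lambda e_-\bar G+\bar\lambda e_+G\big).
\end{equation}
Hence $D'=G-F>0$ wherever $F<\lambda$. Since $D>0$, the function $G$ is integrable at $-\infty$. By monotonicity, $|x|G(x)\to0$ as $x\to-\infty$. As $e_+(x)=O(|x|)$ there, \eqref{GD} gives $D'/D\ge c/(1+e_-)$ near $-\infty$.

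It remains to check that $\int_{-\infty}^0dx/(1+e_-)=\infty$. If $e_-\ge1$ near $-\infty$, this follows from $1/e_-=(\log I)'$. Otherwise $e_-(x_l)<1$ for some sequence $x_l\to-\infty$. The function $x-e_-(x)=\E(X_1|X_1\le x)$ is increasing, so $e_-<2$ on each $[x_l,x_l+1]$, and the integral again diverges.

Thus $D(-\infty)=0$ and, by reflection, $D(\infty)=0$. So $G$ is a cdf with $\int_{-\infty}^xG=I+D$ and $\int_x^\infty\bar G=J+D$. Now \eqref{G} says that $h_G=h_F$. Different values of $D(0)$ give different cdf's.
\end{proof}

In particular, neither the normal nor the logistic law is characterized by the regression of the sample mean on the median of a sample of odd size.

\subsection{Overlapping maxima}\label{maxima}

For $r,t\ge1$ the two maxima are unordered. The next result therefore shows that the criterion does not extend to $j=n$. Together with Th.~\ref{pos}, it contains Th.~3.1 and Th.~3.2 of LSW and removes the shift ambiguity allowed there.

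\begin{theorem}\label{max}
Let $1\le r<m\le n$. Then $\E(X_{m:m}|X_{n:n}^{(r)})$ and $\E(X_{1:m}|X_{1:n}^{(r)})$ are identifying.
\end{theorem}
\begin{proof}
By reflection it suffices to consider maxima. Put $\theta=t/n$, $N_F(x)=\int_a^xF^m$ and $J_F(x)=\int_x^b(1-F^r)$. Formula \eqref{h} reads $h_F(x)=x+J_F(x)-\theta N_F(x)/F^s(x)$. Suppose that $h_F=h_G$ and let $V=J_F-J_G$. Then
$$U:=\theta(N_F-N_G)-F^sV=\theta N_G\big((F/G)^s-1\big).$$
Fix $x_0\in(a,b)$ and work on $[x_0,b)$, where $\bar F$ and $\bar G$ are integrable. There $U$ has the sign of $F-G$, and $|U|\asymp N_G|F-G|\ge c|F-G|$. Moreover, $\liminf_{x\to b}|U(x)|=0$. This is clear if $b<\infty$. If $b=\infty$, it follows from $N_G(x)=O(x)$ and the integrability of $F-G$.

The first expression for $U$ gives
$$dU=\big[\theta(F^m-G^m)-F^s(F^r-G^r)\big]dx-V\,dF^s.$$
The bracket equals $(\theta m-r+O(\bar F+\bar G))(F-G)$, and $\theta m-r=s(n-m)/n\ge0$. Hence
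$$d|U|\ge-C(\bar F+\bar G)|U|\,dx-|V|\,dF^s.$$
Multiply by the bounded factor $\exp\big(C\int_{x_0}^x(\bar F+\bar G)\big)$ and integrate from $x$ to points near $b$ along which $U\to0$. With $\hat V(x)=\sup_{[x,b)}|V|$, this gives $|U(x)|\le C\bar F(x)\hat V(x)$. Consequently,
$$\hat V(x)\le r\int_x^b|F-G|\le C\int_x^b\bar F\,\hat V.$$
By Gronwall's inequality, $\hat V=0$. So $U=0$ and $F=G$ on $[x_0,b)$, and $x_0$ was arbitrary.
\end{proof}

\section{Conclusion}

For continuous parents with a given interval support and integrable $Y$, we have decided whether $\E(Y|Z)$ is identifying in all schemes with $1<j<n$, in all schemes with $r=0$, and in all ordered schemes. In these cases the regression is identifying exactly when one, and only one, of the events $\{Y<Z\}$ and $\{Y>Z\}$ has positive probability.

We have not classified the unordered schemes with $j\in\{1,n\}$. Th.~\ref{max}, and Th.~3.10 of LSW for $n=1$, show that some of them are identifying. We have also not determined in general which individual parents remain characterized in a non-identifying scheme. For the sample mean, Th.~\ref{sm} shows that none of them has support $\R$.

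\section*{Appendix}

\begin{proof}[Proof of Lem.~\ref{tail}]
By \eqref{kap}, $\kappa(u,v)\ge cv^i$ for $v\le\delta$ and $u\ge1/2$. So the second part of (iv) holds as soon as the moments $\int v^i\mu_\nu(dv)$ are bounded below uniformly in $\phi$. We use two constructions.

\medskip\noindent\textbf{(A) $i\le k+1$.}
Here we use a slowly varying weight and confine $\phi$ between two barriers. For $N\in(0,1]$ define
$$\lambda_\pm(N)=\begin{cases}\big((2\pm N)/4\big)^{1/k},&i=k,\\[2pt] \big(1+2N^{1/k}\mp N^{2/k}\big)^{-1},&i=k+1.\end{cases}$$
Then $1/4\le\lambda_-\le\lambda_+<1$, $|N\lambda_\pm'(N)|\le C$ and
\begin{equation}\label{bar}
\pm\Big(N\lambda_\pm^k(N)-\int_0^N\lambda_\pm^i(y)\,dy\Big)\ge cN^3.
\end{equation}
Indeed, for $i=k$ the left side equals $N^2/8$. For $i=k+1$ we have $(N\lambda_\pm^k)'=\lambda_\pm^i(1\pm N^{2/k})$.

Let $\eps\in(0,1/3]$. For $u\le\delta$ put $T(u)=\log(1/u)>2$ and $N(u)=T^{-\eps}(u)$, so that $uN'(u)=\eps N(u)/T(u)$. Take
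$$\rho=0,\qquad p(u)=\chi(u)N'(u)u^{-i},$$
where $\chi$ is continuous, $0\le\chi\le1$, $\chi=1$ on $(0,\delta/2]$ and $\chi=0$ on $[\delta,1)$. Impose the constraints
$$u\lambda_-(N(u))\le\phi(u)\le u\lambda_+(N(u)),\qquad0<u\le\delta.$$
For small $\eps$ both bounds increase strictly in $u$. Now (i)--(iii) are immediate. The moments are bounded below because $\phi(v)\ge v/4$.

Clearly $\xi_2\ge0$. For $u\le\delta$, the integral in $\xi_1(u)$ is at least $cu^{-k-1}N(u/2)\ge cu^{-k-1}N(u)$. The other term has absolute value at most $Cu\,p(u)\le C\eps u^{-k-1}N(u)$. So $\xi_1\ge0$ for small $\eps$, and (iv) holds.

Let $u\le\delta$, $u/4\le w\le u$ and $\eta=u+\eps/T(u)$. We claim that
\begin{equation}\label{asy}
\begin{aligned}
u^k\,\Xi_1(u)&=c_0N(u)+O(\eta),\\
w^k\,\Xi_2(w)&=c_0\int_0^u\big(\phi(v)/v\big)^i\,dN(v)+O(\eta).
\end{aligned}
\end{equation}
We have $N'(v)\le\eps/(vT(v))$, and $\sqrt v\,T(v)$ increases on $(0,\delta]$. Therefore
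\begin{equation}\label{err}
\int_0^u(u+v/u)\,dN(v)\le\eta,\qquad u^k\int_{u/4}^\delta v^{-k}\,dN(v)\le C\eta.
\end{equation}
Split $\Xi_2(w)=\int\Lambda(w,\phi(v))p(v)\,dv$ at $v=u/4$. For $v\le u/4$ we have $\phi(v)\le w$ and $\chi(v)=1$, and we use the expansion in \eqref{La2}. For $v>u/4$ we use $\Lambda(w,\phi(v))\le Cv^{i-k}$, which follows from \eqref{La1} because $i-k\le1$. By \eqref{err}, the resulting errors in $w^k\Xi_2(w)$ are $O(\eta)$, and so is $N(u)-N(u/4)$. This proves the second line of \eqref{asy}.

The first line follows in the same way. It has an additional term containing $\pi$, which is at most $Cu^k\int_u^\delta vp(v)\,dv=O(\eta)$ in absolute value.

Since $\eta=o(N(u))$ as $u\to0$, \eqref{asy} gives $\Xi_\nu(0^+)=\infty$. Now take $w=u\lambda_\pm(N(u))$. The constraints, \eqref{bar} and \eqref{asy} give
$$\pm u^k\big(\Xi_1(u)-\Xi_2(w)\big)\ge cN^3(u)-C\eta\ge\frac{c-C\eps}{T(u)}-Cu.$$
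Fix $\eps$ small. For all sufficiently small $\delta$, the right side is at least $Du\ge Du^k$ on $(0,\delta]$. This proves (v).

\medskip\noindent\textbf{(B) $i\ge k+2$.}
Here $F$ and $G$ take turns in being almost constant on very long intervals. In this case $S\le k\le i-2$. So the event $Y=Z$ requires one of $X_1,\ldots,X_r$ to be smaller than $Z$, and $0\le\pi(u)\le ru$. Being a polynomial, $\pi$ is non-decreasing on $[0,\delta]$ for small $\delta$.

Let $\eps\in(0,1/4]$. Take $u_1=\delta$ and $0<u_{l+1}<\eps u_l$, to be specified below. Let $b_l\ge0$ be continuous, supported in $[u_l/2,u_l]$, with $\int v^ib_l(v)\,dv=\eps^{il}$. Put
$$p=\sum_{l\ \mathrm{odd}}b_l,\qquad\rho=\sum_{l\ \mathrm{even}}b_l.$$
Impose the constraints
$$\phi(u_l)\le\eps u_l\quad(l\text{ odd}),\qquad\phi(\eps u_l)\ge u_l\quad(l\text{ even}).$$
The points $(u_1,\eps u_1),(\eps u_2,u_2),(u_3,\eps u_3),\ldots$ decrease strictly to $(0,0)$ in both coordinates, which gives (ii).

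On the support of $b_l$ we have $\phi(v)\le2\eps v$ for odd $l$, and $\psi(v)\le2\eps v$ for even $l$. This proves (iii) and shows that the terms containing $\pi$ in \eqref{xi} are non-negative. The $i$th moments of $\mu_1$ and $\mu_2$ are at least $\eps^{2i}$, so (iv) holds. The first part of (i) holds because $\sum_l\eps^{il}\le1$.

Let $l$ be odd. Keeping only the contribution of $b_l$ and using \eqref{La2}, we get
\begin{equation}\label{low}
\Xi_1(u_l)\ge c_2\,\eps^{il}u_l^{-k},
\end{equation}
where $c_2>0$ depends only on the scheme. The part of $\mu_2$ which comes from $b_l,b_{l+1},\ldots$ is carried by $(0,\eps u_l]$. Its $i$th moment is at most
$$(2\eps)^i\eps^{il}+\sum_{l'>l}\eps^{il'}\le C\eps^{i(l+1)}.$$
Apply \eqref{La2} to this part, and apply \eqref{La1} and $0\le\pi\le1$ to the earlier terms. This gives
\begin{equation}\label{up}
\Xi_2(\eps u_l)\le C_2\,\eps^{i-k}\eps^{il}u_l^{-k}+C_2\sum_{l'<l}\int b_{l'},
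\end{equation}
where $C_2$ depends only on the scheme. For even $l$, \eqref{low} and \eqref{up} hold with $\Xi_1$ and $\Xi_2$ exchanged.

Fix $\eps$ so that $C_2\eps^{i-k}\le c_2/2$. Then choose $u_l$ and $b_l$ successively, with $u_l$ so small that
$$\tfrac12c_2\,\eps^{il}u_l^{-k}\ge D+l+C_2\sum_{l'<l}\int b_{l'}.$$
For $l=1$ this only requires $\delta$ to be small. Now \eqref{low} and \eqref{up} give (v). Finally, $\int b_l\ge\eps^{il}u_l^{-k}\to\infty$, which completes (i).
\end{proof}

\vspace*{0.5cm}
\noindent\textbf{References}

\begin{enumerate}
\item \textsc{Ahsanullah, M., Nevzorov, V.B.}, Generalized spacings of order statistics from extended sample. \emph{J. Statist. Plann. Infer.} \textbf{85} (2000), 75--83.

\item \textsc{Akhundov, I.S., Balakrishnan, N., Nevzorov, V.B.}, New characterizations by properties of midrange and related statistics. \emph{Comm. Statist. Theory Meth.} \textbf{33(12)} (2004), 3133--3143.

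\item \textsc{Balakrishnan, N., Akhundov, I.S.}, A characterization by linearity of the regression function based on order statistics. \emph{Statist. Probab. Lett.} \textbf{63} (2003), 435--440.

\item \textsc{Bieniek, M., Maci\c{a}g, K.}, Uniqueness of characterization of absolutely continuous distributions by regressions of generalized order statistics. \emph{Adv. Statist. Anal.} \textbf{102(3)} (2018), 359--380.

\item \textsc{Birkhoff, G.}, Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} \textbf{85} (1957), 219--227.

\item \textsc{Dembi\'nska, A., Weso\l owski, J.}, Linearity of regression for non-adjacent order statistics. \emph{Metrika} \textbf{48} (1998), 215--222.

\item \textsc{Do\l egowski, A., Weso\l owski, J.}, Linearity of regression for overlapping order statistics. \emph{Metrika} \textbf{78} (2015), 205--218.

\item \textsc{Ferguson, T.S.}, On characterizing distributions by properties of order statistics. \emph{Sankhy\=a A} \textbf{29} (1967), 265--278.

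\item \textsc{L\'opez-Bl\'azquez, F., Su, N.-C., Weso\l owski, J.}, Order statistics from overlapping samples: bivariate densities and regression properties. arXiv:1903.08047 (2019).

\item \textsc{Nagaraja, H.N., Nevzorov, V.B.}, On characterizations based on record values and order statistics. \emph{J. Statist. Plann. Infer.} \textbf{63} (1997), 271--284.

\item \textsc{Weso\l owski, J., Gupta, A.K.}, Linearity of convex mean residual life time. \emph{J. Statist. Plann. Infer.} \textbf{99} (2001), 183--191.
\end{enumerate}

\end{document}
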